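# Controllability of a piezoelectric solid by the electric flux alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a homogeneous three-dimensional piezoelectric solid, in the quasi-static approximation, whose only control is the electric flux on its traction-free boundary. The piezoelectric tensor can be any nonzero tensor. We assume that the traction-free boundary is *textured*, which is a lower bound on its small-scale oscillation. This condition is compatible with any finite degree of smoothness, and it holds for almost every amplitude of an explicit perturbation of any sufficiently regular piecewise smooth surface.

If the solid is free, or clamped to a star-shaped support, we prove that any two sufficiently regular states can be joined exactly in finite time. In the free case the states must be orthogonal to the rigid motions. The control can be made uniformly small by allowing more time. With no condition on the clamping, one textured patch, or one generic $C^\infty$ patch, gives approximate controllability in finite time. Bodies of revolution show that some shapes have to be excluded.

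*Keywords:* piezoelectricity, hyperbolic-elliptic system, exact controllability, control constraints, generic domains.

## 1 Introduction

This paper asks which states of a piezoelectric solid can be reached by acting on it only electrically. The model couples the elastic wave equation for a displacement $u$ to an elliptic equation for a potential $\psi$. The control $z$ is the normal component of the electric displacement on the boundary. Antil, Brown and Sayas [2] analyzed and discretized an optimal control problem for this system. They were motivated by giving a solid a prescribed shape at a prescribed time and by suppressing its vibrations. Whether these goals can be attained is a controllability question, in which one scalar input has to govern three families of elastic waves.

We answer it for every homogeneous material with nonzero piezoelectric tensor and for a large class of shapes.

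- Suppose that the traction-free boundary is textured (Section 2.2) and that the clamped part, if any, lies on a star-shaped support. Then all sufficiently regular states are reached exactly, apart from the rigid motions of a free solid. Bound constraints $z_a\le z\le z_b$ with $z_a<0<z_b$ can be met by allowing more time (Theorem 2.2).
- For arbitrary clamping, controls on one small textured patch give approximate controllability in an explicit time. The same holds for a Baire-generic $C^\infty$ patch (Theorem 2.3).

Both results rest on a local estimate, Theorem 3.1. On a traction-free surface, an uncontrolled solution satisfies four boundary conditions, and the observed potential supplies a fifth. A Cauchy problem needs eight. We show that on a textured surface certain boundary identities can be differentiated with respect to the *slope* of the surface. An algebraic argument then shows that repeated differentiation supplies the missing information for every nonzero piezoelectric tensor.

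The controllability results that we know for three-dimensional piezoelectric solids use mechanical actuation. The closest is due to Lasiecka and Miara [13], who need no geometric assumption but apply both an elastic and an electric control on the whole boundary. See also [16, 11]. Purely electric control has been studied for reduced models such as beams [20, 19]. We know of no earlier exact or approximate controllability theorem for the three-dimensional quasi-static system with the electric control alone.

The use of generic domains to compensate for missing controls goes back to Lions and Zuazua [14]. Related results for the heat equation are in [7, 4]. Those arguments are spectral and qualitative, whereas exact controllability of waves needs an estimate with polynomial dependence on the frequency. Our local argument draws on several earlier ideas:

- overdetermined conditions force a boundary to be regular [12, 4];
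- rugosity creates additional boundary conditions [6];
- rapidly oscillating perturbations of a domain isolate principal symbols [8];
- nonlinear expressions linearize at high frequency [3].

We also use the half-space formalism of Lothe and Barnett [15], a Weierstrass perturbation as in Hunt [10], a finite-difference form of the Morawetz multiplier [18], and the passage from resolvent estimates to observability [5, 17].

Section 2 describes the model and the shapes and states the main theorems. Section 3 contains the local estimate, and Section 4 derives controllability from it. Section 5 gives examples and obstructions. Two proofs based on Fourier analysis are deferred to Appendix A.

## 2 The control problem and the class of shapes

Let $\Omega\subset\mathbb R^3$ be a bounded connected Lipschitz domain with boundary $\Gamma$ and outward normal $\nu$. The disjoint relatively open sets $\Gamma_D$ and $\Gamma_N$ cover $\Gamma$ up to a null set, and $\Gamma_D$ may be empty.

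The material is described by three constant tensors: a symmetric positive definite operator $\mathcal C$ on $\mathbb R^{3\times3}_{\rm sym}$, a linear map $\mathcal E:\mathbb R^3\to\mathbb R^{3\times3}_{\rm sym}$, and a symmetric positive definite matrix $\kappa$. The density is constant, and we make it equal to one by rescaling time. With $\varepsilon(u)$ the symmetric gradient, the stress and the electric displacement are
$$\sigma=\mathcal C\varepsilon(u)+\mathcal E\nabla\psi,\qquad d=\mathcal E^\top\varepsilon(u)-\kappa\nabla\psi .$$
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for $L^2$ products and norms. The spaces $C^b$ are the usual Hölder spaces with bounded derivatives. The dot and the colon are bilinear, also for complex arguments.

### 2.1 The state equation

As in [2], the controls belong to $\mathcal Z=\{z\in H^1(0,T;L^2_0(\Gamma)):z(0)=0\}$, where the subscript indicates zero mean. The state equation is
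$$\begin{gathered}\ddot u=\operatorname{div}\sigma,\qquad \operatorname{div}d=0\quad\text{in }\Omega,\qquad \textstyle\int_\Omega\psi=0,\\ u=0\ \text{ on }\Gamma_D,\qquad \sigma\nu=0\ \text{ on }\Gamma_N,\qquad d\cdot\nu=z\ \text{ on }\Gamma .\end{gathered}\tag{2.1}$$
Let $\Psi u\in H^1(\Omega)$ be the zero-mean solution of
$$(\kappa\nabla\Psi u,\nabla\varphi)=(\mathcal E^\top\varepsilon(u),\nabla\varphi)\qquad\forall\varphi\in H^1(\Omega).$$
Set $\mathbf H=L^2(\Omega)^3$ if $\Gamma_D\ne\emptyset$. Otherwise let $\mathbf H$ be the orthogonal complement of the rigid motions, on which the control has no effect. Put $\mathbf V=\{u\in\mathbf H\cap H^1(\Omega)^3:u|_{\Gamma_D}=0\}$. By Korn's inequality, the form
$$\langle Au,w\rangle=(\mathcal C\varepsilon(u),\varepsilon(w))+(\kappa\nabla\Psi u,\nabla\Psi w)$$
on $\mathbf V$ defines a positive self-adjoint operator $A$ in $\mathbf H$ with compact inverse. Testing (2.1) with $w$ and $\Psi w$ gives
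$$\langle\ddot u+Au,w\rangle=\int_\Gamma z\,\Psi w\qquad\forall w\in\mathbf V.\tag{2.2}$$

The uncontrolled flow $e^{t\mathcal A}$ of the state $(u,\dot u)$ is unitary on each of the spaces
$$\mathcal X_n=D(A^{n+1/2})\times D(A^n).$$
The energy space is $\mathcal X_0=\mathbf V\times\mathbf H$. For zero initial data, the map $\Phi z=(u(T),\dot u(T))$ is bounded from $\mathcal Z$ to $\mathcal X_0$ [2, Theorem 3.1 and Appendix A]. If $\mathbf p$ is a finite-energy solution of $\ddot{\mathbf p}+A\mathbf p=0$, then
$$(\dot u(T),\mathbf p(T))-(u(T),\dot{\mathbf p}(T))=\int_0^T\!\!\int_\Gamma z\,\Psi\mathbf p .\tag{2.3}$$

### 2.2 Textured surfaces

Fix an integer $m\ge3$, as large as desired, and put
$$s=m+\tfrac12,\qquad\delta=\tfrac1{8m}.$$
Fix also a set $\Xi$ of six pairwise non-parallel unit vectors in $\mathbb R^2$, and a smooth function $\chi$ supported in the unit disc with $\chi(0)=1$. For $\xi\in\Xi$ and $k\in2^{\mathbb N}$, consider the Fourier multiplier on $\mathbb R^2$
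$$\Delta_{k,\xi}=\chi\big(k^{-1+2\delta}(D-k\xi)\big),\qquad D=-i\nabla .$$

A function $h\in C^s(\mathbb R^2)$ is **textured** over a bounded Lipschitz domain $O\subset\mathbb R^2$ if there is $c>0$ with the following property. For every $\xi\in\Xi$ and all large $k\in2^{\mathbb N}$, each point of $O$ is within distance $k^{-c}$ of a point $y$ where
$$|\Delta_{k,\xi}h(y)|\ge k^{-s-\delta}.\tag{2.4}$$
Every $h\in C^s$ satisfies $|\Delta_{k,\xi}h|\lesssim k^{-s}$. So (2.4) says that $h$ is nowhere much smoother than $C^s$, in any of the six directions.

Choose $\theta\in C^{m+1}(\mathbb R^2)$ vanishing outside $O$ and comparable to $\operatorname{dist}(\cdot,\partial O)^{m+2}$ in $O$, for instance a power of a regularized distance. Define
$$h_*(y)=\theta(y)\sum_{\xi\in\Xi}\sum_{j\ge0}2^{-js}\cos(2^j\xi\cdot y).$$
This function belongs to $C^s(\mathbb R^2)$. The next result, proved in Appendix A, shows that texture is the typical situation.

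**Proposition 2.1.** *For every $h\in C^s(\mathbb R^2)$, the function $h+ah_*$ is textured over $O$ for almost every $a\in\mathbb R$. If $h\in C^{m+1}(\mathbb R^2)$, this holds for every $a\ne0$.*

A *face* is a relatively open subset of $\Gamma_N$ that, in some Cartesian frame $x=(x',x_3)$, is the graph over such a domain $O$ of a function $h\in C^s(\mathbb R^2)$, with $\Omega$ locally below it. The face is textured if $h$ is textured over $O$. We call $\Gamma_N$ textured if, up to a null set, it is a finite union of textured faces.

Nearby points of a Lipschitz boundary are joined within it by paths of length comparable to their distance. Hence, for some $c>0$ and every point $x$ of a face,
$$\Omega\ \text{ coincides with }\ \{x_3<h(x')\}\ \text{ in the ball }B\big(x,c\operatorname{dist}(x',\partial O)\big).\tag{2.5}$$

Suppose that $\Gamma_N$ consists of finitely many disjoint faces, and replace $h$ by $h+ah_*$ on each of them. For small $|a|$, (2.5) shows that this change is realized by a map of $\mathbb R^3$ that is Lipschitz-close to the identity and fixes $\Gamma_D$ and the edges. It produces a Lipschitz domain $\Omega_a$, whose traction-free boundary is textured for almost every small $a$.

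### 2.3 The control problem

For exact controllability we assume that the solid is clamped to a star-shaped support:

**(S)** There is a closed set $\mathcal B$, star-shaped with respect to every point of some open ball, such that $\Gamma_D\subset\mathcal B$ and $\Omega\cap\mathcal B=\emptyset$.

This is automatic if $\Gamma_D=\emptyset$. It also holds for a solid glued to a half-space or to any other convex body.

**Theorem 2.2.** *Assume that $\mathcal E\ne0$, that $\Gamma_N$ is textured, and that (S) holds. There exist $T_0$, $n$ and $C$ with the following property. For all $T\ge T_0$ and $y_0,y_1\in\mathcal X_n$, there is a control $z\in\mathcal Z$, vanishing on $\Gamma_D$ and at $t=T$, that steers (2.1) from $y_0$ at time $0$ to $y_1$ at time $T$ and satisfies*
$$\|z\|_{L^\infty}+\|\dot z\|_{L^\infty}\le\frac CT\big(\|y_0\|_{\mathcal X_n}+\|y_1\|_{\mathcal X_n}\big).$$
*In particular, if $z_a<0<z_b$, then $z_a\le z\le z_b$ once $T$ is large enough.*

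Let $d_\Omega$ be the geodesic diameter of $\Omega$. Let $c_0>0$ be the slowest purely elastic wave speed, so that $\mathcal Ce:e\ge c_0^2|a|^2|\zeta|^2$ whenever $e=\operatorname{sym}(a\otimes\zeta)$.

**Theorem 2.3.** *Assume that $\mathcal E\neq0$ and $T>2d_\Omega/c_0$, and let $S\subset\Gamma_N$ be a face. The states $\Phi z$, with $z\in\mathcal Z$ supported on $S$, are dense in $\mathcal X_0$ in each of the following cases:*

*(a) $S$ is textured;*

*(b) $S$ is the graph over a disc $O$ of a function in a certain residual subset of $C^\infty(\overline O)$, which does not depend on the rest of the solid.*

*Condition (S) is not required.*

## 3 Recovery of the displacement from the potential

We collect the unknowns in $U=(u,\psi)$. For a $4\times3$ matrix $G$, let $\varepsilon$ be the symmetric part of its upper $3\times3$ block, let $g$ be its last row, and put $X(G)=(\varepsilon,g)$. Let $\Sigma(G)$ be the matrix with upper block $\sigma=\mathcal C\varepsilon+\mathcal Eg$ and last row $d=\mathcal E^\top\varepsilon-\kappa g$. Set
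$$LU=\operatorname{div}\Sigma(\nabla U),\qquad\mathsf J=\operatorname{diag}(1,1,1,-1).$$
The form $\Sigma(G):G'$ is symmetric, and
$$\operatorname{Re}\,\Sigma(G):\mathsf J\overline G=\mathcal C\varepsilon:\overline\varepsilon+\kappa g\cdot\overline g\gtrsim|X(G)|^2.\tag{3.1}$$
Throughout this section $h$ is textured over $O$. We write $\Omega_h=\{x_3<h(x')\}$ and $\Gamma_h=\partial\Omega_h$.

**Theorem 3.1.** *If $\mathcal E\ne0$, there is $N$ with the following property. Let $B=B(x,\varrho)$, where $x\in\Gamma_h$, $\varrho\le1$, and the projection of $B$ lies in $O$. Let $U_j=(u_j,\psi_j)\in H^1(\Omega_h\cap B;\mathbb R^4)$, $0\le j\le m+3$, satisfy weakly*
$$LU_j=(u_{j+1},0)\ \text{ in }\Omega_h\cap B,\qquad\Sigma(\nabla U_j)\nu=0\ \text{ on }\Gamma_h\cap B\qquad(j\le m+2).$$
*Then, for all $\lambda\ge N/\varrho$,*
$$|u_2(x)|\le\lambda^N\sum_{j=0}^1\|\psi_j\|_{L^1(\Gamma_h\cap B)}+\lambda^{-1}\sum_{j=0}^{m+3}\|U_j\|_{H^1(\Omega_h\cap B)} .$$

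The typical example is $U_j=\partial_t^{2j}U$, where $U$ is an uncontrolled solution.

### 3.1 The half-space problem

Let $\hat\xi,\mathbf n\in\mathbb R^3$ be linearly independent. A *decaying solution* is a solution $V(x)=e^{i\hat\xi\cdot x}v(x\cdot\mathbf n)$ of $LV=0$ such that $v(y)\to0$ as $y\to-\infty$.

**Lemma 3.2.** *The decaying solutions form a four-dimensional space that depends analytically on $(\hat\xi,\mathbf n)$. The maps $V\mapsto v(0)$ and $V\mapsto f=\Sigma(\nabla V(0))\mathbf n$ are bijections onto $\mathbb C^4$. The matrix $\mathsf N:f\mapsto v(0)$ satisfies*
$$f\cdot\mathsf J(\operatorname{Re}\mathsf N)f>0\qquad\forall f\in\mathbb R^4\setminus\{0\}.\tag{3.2}$$

*Proof.* By (3.1), the matrix $a\mapsto\Sigma(a\otimes\zeta)\zeta$ is invertible for real $\zeta\ne0$. Its determinant on the line $\hat\xi+\mathbb C\mathbf n$ is therefore a real polynomial of degree eight without real roots. Four roots lie in each half-plane. This gives the dimension, and the spectral projection of the ordinary differential system for $v$ gives analyticity.

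Integration by parts in $y$ yields
$$f\cdot\mathsf J\overline{v(0)}=\int_{-\infty}^0\Sigma(\nabla V):\mathsf J\nabla\overline V\,dy .$$
The real part is positive unless $X(\nabla V)=0$. In that case $V$ is affine, hence zero. The remaining assertions follow. ∎

In particular, the conormal problem for $L$ is elliptic and satisfies the complementing condition. We will use the standard local regularity theory for such problems [1], in the following form. Let $2<b\le s$ be a non-integer. A weak $H^1$ solution in $\Omega_h\cap B$, with source in $C^{b-2}$ and conormal data in $C^{b-1}$, is $C^b$ up to $\Gamma_h$ in the ball of half the radius. It is $H^2$ there if the source is in $L^2$ and the conormal data vanish. By scaling, the constants in the corresponding estimates are bounded by a power of the inverse radius.

For a slope $p\in\mathbb R^2$ and a unit vector $\xi\in\mathbb R^2$, we take
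$$\mathbf n=(-p,1),\qquad\hat\xi=(\xi,0),\qquad\boldsymbol\tau=(\xi,p\cdot\xi),\qquad\mathbf t=(\xi^\perp,p\cdot\xi^\perp).$$
The vectors $\boldsymbol\tau$ and $\mathbf t$ span the tangent plane $\mathbf n^\perp$, while $\hat\xi$ and $\mathbf n$ span $\mathbf t^\perp$. With $\partial_\xi=\xi\cdot\nabla_p$, we have
$$\partial_\xi\mathbf n=-\hat\xi,\qquad\partial_\xi\boldsymbol\tau=e_3,\qquad\partial_\xi\mathbf t=0.\tag{3.3}$$

Let $\mathcal D(p,\xi)$ be the space of matrices
$$\nabla V(0)=iv(0)\otimes\hat\xi+v'(0)\otimes\mathbf n,$$
where $V$ is a decaying solution. On this space $G\mathbf t=0$, and both $G\mapsto G\boldsymbol\tau$ and $G\mapsto\Sigma(G)\mathbf n$ are bijections onto $\mathbb C^4$. We denote their inverses by $\mathsf Q$ and $\mathsf P$, respectively.

### 3.2 Boundary relations

Theorem 3.1 will be proved by contradiction, so we work with sequences. Fix $\lambda_i\to\infty$ and $x_i\in\Gamma_h$ such that the disc of radius $1/\lambda_i$ about $x_i'$ lies in $O$ and $\nabla h(x_i')\to p_*$. We consider sequences of functions on the part of $\overline{\Omega_h}$, or of $\Gamma_h$, inside $B(x_i,\lambda_i^{-a})$. The exponent $a\ge1$ does not depend on $i$ and may be increased finitely many times. We omit the index $i$.

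A sequence is *moderate in $C^b$* if its norm is $O(\lambda^N)$ for some $N$. It is *negligible in $C^b$* if its norm is $O(\lambda^{-N})$ for every $N$. When no space is named, we mean $C^0$. By interpolation, a sequence that is moderate in $C^b$ and negligible in $L^1$ is negligible in $C^{b'}$ for every $b'<b$.

An $\mathbb R^4$-valued sequence $V$ is *admissible* if $V$ is moderate in $C^s$ and $LV$ is moderate in $C^{m-1}$. Given admissible $V^1,\dots,V^q$, let $Z$ be the restriction of $(\nabla V^1,\dots,\nabla V^q)$ to $\Gamma_h$. A **relation** is a real-analytic family $\ell(p)$, $p\in\mathbb R^2$, of linear forms on $(\mathbb C^{4\times3})^q$ such that $\ell(\nabla h)Z$ is negligible. The set of relations is closed under conjugation and under linear combinations with coefficients analytic in $p$.

Texture enters only through the following lemma, which is proved in Appendix A.

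**Lemma 3.3.** *Let $\xi\in\Xi$, and let $\ell$ be a relation such that $\ell(p)$ vanishes on $\mathcal D(p,\xi)^q$ for every $p$. Then $\partial_\xi\ell$ is a relation.*

### 3.3 The strain

One family of materials needs separate treatment. We call the material *special* if there is $\mathbf v\in\mathbb R^3$ such that
$$\mathcal E^\top\varepsilon=(\mathcal C\varepsilon)\mathbf v\qquad\forall\varepsilon\in\mathbb R^{3\times3}_{\rm sym}.\tag{3.4}$$

**Proposition 3.4.** *Let $U=(u,\psi)$ be admissible, with $\Sigma(\nabla U)\mathbf n=0$ and $\psi$ negligible on $\Gamma_h$. Assume that either*

*(i) the material is not special, or*

*(ii) (3.4) holds with $\mathbf v\ne0$, and $\mathbf v\cdot u$ is negligible on $\Gamma_h$.*

*Then $X(\nabla U)$ is negligible on $\Gamma_h$.*

*Proof.* Take $Z=\nabla U$, and let $K(p)\subset\mathbb C^{4\times3}$ be the common kernel of all relations at $p$. This space is invariant under conjugation. The tangential derivatives of $\psi$ are negligible, so
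$$\sigma\mathbf n=0,\qquad d\cdot\mathbf n=0,\qquad g\parallel\mathbf n\qquad\text{on }K(p).\tag{3.5}$$

*Step 1: invariance of $K$.* Fix $\xi\in\Xi$ and put $\mathsf MG=\mathsf P(\Sigma(G)\hat\xi)$. If $\ell$ is a relation, then $G\mapsto\ell\big(G-\mathsf P(\Sigma(G)\mathbf n)\big)$ is a relation that vanishes on $\mathcal D(p,\xi)$. We apply Lemma 3.3, use (3.3), and discard the multiples of $\Sigma(G)\mathbf n$. This shows that
$$\partial_\xi\ell+\ell\,\mathsf M\quad\text{is a relation.}\tag{3.6}$$
Applying this to $\overline\ell$ and conjugating shows that $\partial_\xi\ell+\ell\,\overline{\mathsf M}$ is also a relation. Hence $K(p)$ is invariant under $\operatorname{Im}\mathsf M$.

Let $G'(r)=\mathsf M(p+r\xi)G(r)$ with $G(0)\in K(p)$. By (3.6), all derivatives of the analytic function $\ell(p+r\xi)G(r)$ vanish at $r=0$. The flow of this equation therefore maps $K(p)$ isomorphically onto $K(p+r\xi)$. It fixes every matrix with $X(G)=0$. Since $\Xi$ spans $\mathbb R^2$, the dimension of $K(p)$ is constant, and $X$ vanishes on $K(p)$ either for all $p$ or for none.

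In the first case, choose relations that form a basis of the annihilator of $K(p_*)$. They also form a basis of the annihilator of $K(p)$ for $p$ near $p_*$. There $X$ is a combination of them with bounded coefficients, and the conclusion follows. We now assume the second case and derive a contradiction.

*Step 2: rod states.* For $\mathbf t\ne0$, consider the nine linear conditions on $(\varepsilon,g)$
$$\sigma\in\mathbb R\,\mathbf t\otimes\mathbf t,\qquad d\in\mathbb R\,\mathbf t,\qquad\mathbf t\cdot\varepsilon\mathbf t=1,\qquad\mathbf t\cdot g=0.\tag{3.7}$$
A solution of the homogeneous system has $\sigma:\varepsilon-d\cdot g=0$, so it vanishes by (3.1). Thus (3.7) has a unique solution $(\varepsilon_{\mathbf t},g_{\mathbf t})$, which is analytic in $\mathbf t$. We claim that, for every $p$,
$$(\varepsilon_{\mathbf t},g_{\mathbf t})\in X(K(p))\quad\text{for at least four }\xi\in\Xi.\tag{3.8}$$

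Choose a real $G\in K(p)$ with $X(G)\ne0$. By (3.1) and (3.5), its strain does not vanish as a quadratic form on $\mathbf n^\perp$. Hence $\mathbf t\cdot\varepsilon\mathbf t\neq0$ for at least four $\xi$. Fix one of them and put
$$\mathcal S=\{\Sigma(G_1)\hat\xi:\ G_1\in K(p)\text{ real}\}\subset\mathbb R^4 .$$
For $f\in\mathcal S$, Step 1 shows that $K(p)$ contains the matrix
$$G_f=\operatorname{Im}(\mathsf Pf)=a\otimes\hat\xi+b\otimes\mathbf n,\qquad a=G_f\boldsymbol\tau=(\operatorname{Re}\mathsf N)f,$$
where $b\in\mathbb R^4$.

The map $f\mapsto\Sigma(G_f)\hat\xi$ from $\mathcal S$ to itself is injective. Indeed, if $\Sigma(G_f)\hat\xi=0$, then $\Sigma(G_f):\mathsf JG_f=0$, and so $X(G_f)=0$. The upper block of $G_f$ is then skew and annihilates $\mathbf t$, and the last row is zero. It follows that $a$ is a multiple of $(\mathbf n,0)$. But $f\cdot(\mathbf n,0)=0$ by (3.5), so (3.2) gives $f=0$.

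This map is therefore onto, and we can choose $f$ with $\Sigma(G-G_f)\hat\xi=0$. Then $\Sigma(G-G_f)$ vanishes on $\mathbf t^\perp$, and $(G-G_f)\mathbf t=G\mathbf t$. A multiple of $X(G-G_f)$ solves (3.7), which proves (3.8).

*Step 3: the material is special.* By (3.5) and (3.8), at least four of the six analytic functions $p\mapsto g_{\mathbf t}\times\mathbf n$ vanish at each $p$. A nonzero analytic function has a null zero set, so at least four of them vanish identically.

For these four directions, moving $p$ along $\xi$ keeps $\mathbf t$ fixed and turns $\mathbf n$. Hence $g_{\mathbf t}=0$. By (3.7), the cubic map
$$\mathbf t\mapsto\mathbf t\times\mathcal E^\top\mathcal C^{-1}(\mathbf t\otimes\mathbf t)$$
then vanishes on four distinct planes $\hat\xi^\perp$, and so it vanishes identically. A quadratic map that is everywhere parallel to $\mathbf t$ has the form $(\mathbf v\cdot\mathbf t)\mathbf t$. This gives (3.4), which is a contradiction in case (i).

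*Step 4: case (ii).* Under (3.4), every solution of (3.7) has $g=0$ and $d=\sigma\mathbf v$. Three of the tensors $\mathbf t\otimes\mathbf t$ span all tangential symmetric tensors. By (3.8), for every $p$ and every $\xi\in\Xi$, the space $\mathcal S$ thus contains $f_w=(w,\mathbf v\cdot w)$ for all $w\perp\mathbf n$.

The tangential derivatives of $\psi$ and $\mathbf v\cdot u$ define relations. Applying them to $G_{f_w}$ gives
$$f_{\mathbf v}\cdot\mathsf J(\operatorname{Re}\mathsf N)f_w=0\qquad\forall w\perp\mathbf n,$$
where $f_{\mathbf v}=(\mathbf v,|\mathbf v|^2)$. The matrix $\mathsf N$ is continuous and positively homogeneous in $\mathbf n$. So the identity holds whenever $\mathbf n\cdot e_3\ge0$ and $\mathbf n$ is not parallel to $\hat\xi$. We can choose such $\mathbf n$ and $\xi$ with $\mathbf n\perp\mathbf v$. Taking $w=\mathbf v$ contradicts (3.2). ∎

### 3.4 The acceleration

**Proposition 3.5.** *Let $\mathcal E$ be arbitrary, possibly zero. If $U$ and $F=LU$ are moderate in $C^s$ and $X(\nabla U)$ is negligible on $\Gamma_h$, then $F$ is negligible on $\Gamma_h$.*

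*Proof.* Since $s-1\ge5/2$, the trace of $X(\nabla U)$ is negligible in $C^{9/4}$. Differentiating it along $\Gamma_h$ shows that
$$X(\nabla\partial_jU)-\mathbf n_jX(\nabla\partial_3U)\quad\text{is negligible in }C^{5/4}\qquad(j=1,2,3).\tag{3.9}$$
Consequently $f^j=\Sigma(\nabla\partial_jU)\mathbf n-\mathbf n_jF$ is negligible in $C^{5/4}$ on $\Gamma_h$.

Cut off $f^j$ near $x_i$. In a large fixed cylinder $\{|x'|<R,\ -R<x_3<h(x')\}$, solve $LR^j=0$ with this conormal datum on the top and zero Dirichlet data elsewhere. This is possible by (3.1), Korn's inequality and the Lax–Milgram lemma. By local regularity, $R^j$ is negligible in $C^{9/4}$.

Near $x_i$, the function $V^j=\partial_jU-R^j$ satisfies
$$LV^j=\partial_jF,\qquad\Sigma(\nabla V^j)\mathbf n=\mathbf n_jF .$$
These data are moderate in $C^{s-1}$, so $V^j$ is admissible. We take $Z=(G_1,G_2,G_3)$ with $G_j=\nabla V^j$, which equals $\nabla\partial_jU$ up to a negligible term. Put $G_{\boldsymbol\tau}=\sum_j\boldsymbol\tau_jG_j$.

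By (3.9), $\mathbf t\cdot\varepsilon(G_{\boldsymbol\tau})\mathbf t$ is a relation, and it vanishes on $\mathcal D(p,\xi)^3$. By Lemma 3.3 and (3.3), $\mathbf t\cdot\varepsilon(G_3)\mathbf t$ is a relation. Using three directions, we see that the tangential part of $Y=\partial_3\varepsilon(u)$ is negligible. Thus $Y\boldsymbol\tau$ is parallel to $\mathbf n$ up to a negligible term.

By (3.9), the identity
$$\partial_{\boldsymbol\tau}\partial_ju_l=\partial_{\boldsymbol\tau}\varepsilon_{jl}+(\partial_j\varepsilon\,\boldsymbol\tau)_l-(\partial_l\varepsilon\,\boldsymbol\tau)_j$$
has right-hand side $\mathbf n_j(Y\boldsymbol\tau)_l-\mathbf n_l(Y\boldsymbol\tau)_j$ up to negligible terms, and this is negligible. So is $\partial_{\boldsymbol\tau}\nabla\psi$, again by (3.9). Hence all entries of $G_{\boldsymbol\tau}$ are relations.

The map $\Pi G=G-\mathsf Q(G\boldsymbol\tau)$ vanishes on $\mathcal D(p,\xi)$. Lemma 3.3, applied to the entries of $\Pi G_{\boldsymbol\tau}$, shows that $(\partial_\xi\Pi)G_{\boldsymbol\tau}+\Pi G_3$ is negligible. Therefore $\Pi G_3$ is negligible. By the symmetry of second derivatives, $G_3\boldsymbol\tau$ differs negligibly from $G_{\boldsymbol\tau}e_3$. It follows that $G_3$ is negligible. All second derivatives of $U$ are now negligible on $\Gamma_h$, and so is $F$. ∎

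*Proof of Theorem 3.1.* Suppose that the estimate fails with $N=i$ for every $i$. Normalize the counterexamples so that $\sum_j\|U_j\|_{H^1}=1$, and pass to a subsequence along which $\nabla h(x_i')$ converges. We have $\lambda_i\ge i/\varrho_i$ and
$$|u_2(x_i)|>\lambda_i^{\,i}\big(\|\psi_0\|_{L^1}+\|\psi_1\|_{L^1}\big)+\lambda_i^{-1}.\tag{3.10}$$
Local regularity shows that $U_{m+2}$ is moderate in $H^2\subset C^{1/2}$. Descending in $j$, we find that $U_0,U_1,U_2$ are moderate in $C^s$. By (3.10) and interpolation, $\psi_0$ and $\psi_1$ are negligible on $\Gamma_h$.

If the material is not special, Proposition 3.4(i) applies to $U_1$.

If it is special, then $\mathbf v\ne0$ because $\mathcal E\ne0$. In this case $\mathcal Eg=\mathcal C\operatorname{sym}(\mathbf v\otimes g)$ and
$$d=\sigma\mathbf v-\kappa'g,\qquad\kappa'g:=\kappa g+(\mathcal Eg)\mathbf v,$$
where $\kappa'$ is symmetric and positive definite. Hence
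$$\operatorname{div}\kappa'\nabla\psi_0=\mathbf v\cdot u_1,\qquad\kappa'\nabla\psi_0\cdot\mathbf n=0\ \text{ on }\Gamma_h .$$
The full gradient $\nabla\psi_0$ is thus negligible on $\Gamma_h$. Proposition 3.5, applied to $(0,\psi_0)$ and the material $(\mathcal C,0,\kappa')$, shows that $\mathbf v\cdot u_1$ is negligible there. So Proposition 3.4(ii) applies to $U_1$.

In both cases $X(\nabla U_1)$ is negligible on $\Gamma_h$. By Proposition 3.5, so is $u_2$. This contradicts (3.10). ∎

## 4 Observability and controllability

### 4.1 Two stationary estimates

For $u\in\mathbf V$, put
$$[u]=\min_{c\in\mathbb R}\|\Psi u-c\|_{L^1(\Gamma_N)},\qquad\beta(u)=\|u\|_{L^1(\Gamma_N)}+[u].$$

**Lemma 4.1.** *If $\mathcal E\ne0$ and $\Gamma_N$ is textured, there is $N$ such that, for all $u\in D(A^{m+4})$ and $\lambda\ge1$,*
$$\beta(A^2u)\lesssim\lambda^N\sum_{j=0}^2[A^ju]+\lambda^{-1}\|A^{m+4}u\| .$$

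*Proof.* Set $u_j=(-A)^ju$ and $\psi_j=\Psi u_j-c_j$, where $c_j$ is a minimizing constant in $[u_j]$. These functions satisfy the equations of Theorem 3.1, and their $H^1$ norms are bounded by a multiple of $\|A^{m+4}u\|$.

For large $\lambda$, (2.5) allows us to apply that theorem with $\varrho=N/\lambda$ at all points of $\Gamma_N$ outside a set of area $O(1/\lambda)$. On the remaining set we use the Cauchy–Schwarz inequality and the trace theorem. This gives
$$\|A^2u\|_{L^1(\Gamma_N)}\lesssim\lambda^N([u]+[Au])+\lambda^{-1/2}\|A^{m+4}u\|.$$
For bounded $\lambda$ this follows from the trace theorem alone. Replace $\lambda$ by $\lambda^2$ and double $N$. ∎

We write $\langle\omega\rangle=(1+\omega^2)^{1/2}$, and denote the least eigenvalue of $A$ by $\mu_1^2$.

**Lemma 4.2.** *If (S) holds, then, for all $\omega\in\mathbb R$ and $u\in D(A)$,*
$$\langle\omega\rangle\|u\|\lesssim\|(A-\omega^2)u\|+\langle\omega\rangle^{20}\beta(u).$$

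*Proof.* Put $f=(A-\omega^2)u$. The estimate is clear for $|\omega|\le\mu_1/2$. We may therefore assume that $\omega\ge\mu_1/2$, $\|u\|=1$ and $\|f\|\le\omega$. Then $\|u\|_{H^1}\lesssim\omega$ and $\|Au\|\lesssim\omega^2$.

Let $c>0$ be small, and set
$$\eta=c\,\omega^{-2},\qquad\varrho=c^8\omega^{-12}.$$
The hidden constants below do not depend on $c$. If $\beta(u)>c^{14}\omega^{-19}$, the estimate holds. So we assume that $\varrho^{-3/2}\beta(u)\le c^2/\omega$.

Let $B(0,r_0)$ be the ball in (S). For $x\in\overline\Omega$ we have $\operatorname{dist}((1+\eta)x,\mathcal B)\ge\eta r_0$, since otherwise $x$ would be an interior point of $\mathcal B$. A tilde will denote extension by zero, and we write $g_\eta(x)=g(x/(1+\eta))$. Let $\phi$ be a standard mollifier of radius $\varrho$. For small $c$ we have $\eta\le1$ and $2\varrho<\eta r_0$, so every function $(\phi*\tilde g)_\eta$ vanishes near $\Gamma_D$.

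Put $w=\phi*\tilde u$. The difference $\nabla\tilde u-\widetilde{\nabla u}$ is a measure of mass $\lesssim\beta(u)$, and extension by zero is bounded from $H^1(\Omega)$ to $H^{1/4}(\mathbb R^3)$. Hence
$$\|\nabla w-\phi*\widetilde{\nabla u}\|\lesssim c^2/\omega,\qquad\|w-\tilde u\|\lesssim\varrho^{1/4}\omega=c^2/\omega^2.\tag{4.1}$$
In particular,
$$\Theta:=\|\tilde u_\eta-\tilde u\|\lesssim\eta\|\nabla w\|+\|w-\tilde u\|\lesssim c/\omega .$$

On pairs consisting of a strain and an electric displacement, consider the inner product
$$\mathfrak e\big((e,d),(e',d')\big)=\int_{\mathbb R^3}\mathcal Ce:e'+\kappa^{-1}(\mathcal E^\top e-d)\cdot(\mathcal E^\top e'-d').$$
Let $\sigma$ and $d$ be the fields associated with $(u,\Psi u)$. Put
$$Y=(\widetilde{\varepsilon(u)},\tilde d),\qquad Y'=(e',d')=(1+\eta)^{-1}(\phi*Y)_\eta .$$
Then $\mathfrak e(Y,Y)=(Au,u)$. Mollification does not increase the norm, so $\mathfrak e(Y',Y')\le(1+\eta)(Au,u)$. By the Cauchy–Schwarz inequality,
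$$(\sigma,e')_\Omega-(\nabla\Psi u,d')_\Omega=\mathfrak e(Y,Y')\le(1+\eta/2)(Au,u).\tag{4.2}$$

The field $\tilde d$ is divergence-free in $\mathbb R^3$. So $d'$ is divergence-free, vanishes near $\Gamma_D$, and satisfies $|d'|\lesssim\varrho^{-3/2}\omega$. Integration by parts gives
$$|(\nabla\Psi u,d')_\Omega|\lesssim\varrho^{-3/2}\omega\,[u]\le c^2.$$
The function $w_\eta$ also vanishes near $\Gamma_D$, so (4.1) gives
$$(\sigma,e')_\Omega=(Au,w_\eta)_\Omega+O(c^2)=(Au,\tilde u_\eta)_\Omega+O(c^2).$$
Thus (4.2) becomes $(Au,\tilde u_\eta-\tilde u)_\Omega\le\frac\eta2(Au,u)+O(c^2)$.

Finally, insert $Au=\omega^2u+f$ and
$$(\tilde u,\tilde u_\eta-\tilde u)=\tfrac12\big((1+\eta)^3-1-\Theta^2\big)\ge\tfrac32\eta-\tfrac12\Theta^2 .$$
We obtain
$$c=\eta\omega^2\le\tfrac12\omega^2\Theta^2+\|f\|(\Theta+\eta/2)+O(c^2)\lesssim c^2+c\|f\|/\omega .$$
For a small fixed $c$ this yields $\|f\|\gtrsim\omega$. ∎

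### 4.2 Exact controllability

*Proof of Theorem 2.2.* Let $\mathbf p$ be a real solution of $\ddot{\mathbf p}+A\mathbf p=0$ involving finitely many eigenfunctions. The quantities
$$|\mathbf p|_a^2=\|A^{a/2}\mathbf p(t)\|^2+\|A^{(a-1)/2}\dot{\mathbf p}(t)\|^2$$
do not depend on $t$. Define
$$\mathcal K=\{z\in\mathcal Z:\ z(T)=0,\ z|_{\Gamma_D}=0,\ |\dot z|\le1\},\qquad\mathcal O(\mathbf p)=\sup_{z\in\mathcal K}\int_0^T\!\!\int_\Gamma z\,\Psi\mathbf p .$$

Choose $\vartheta\in C_c^\infty(0,1)$ with nonzero integral. Let $q(\omega)$ be the Fourier transform in time of $\vartheta(t/T)\mathbf p(t)$. We apply the preceding lemmas to its real and imaginary parts. Lemma 4.2 for $A^2q$ and Lemma 4.1 with $\lambda=R\langle\omega\rangle^{2m+24}$, $R\ge1$, give
$$\langle\omega\rangle\|A^2q\|\lesssim\|(A-\omega^2)A^2q\|+\frac{\|A^{m+4}q\|}{R\langle\omega\rangle^{2m+4}}+R^N\langle\omega\rangle^{N'}\sum_{j=0}^2[A^jq],\tag{4.3}$$
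where $N'=20+N(2m+24)$.

By duality, $[u]$ is the supremum of $\int_{\Gamma_N}\zeta\,\Psi u$ over zero-mean functions with $|\zeta|\le1$. Moreover, $A^j\mathbf p=(-1)^j\partial_t^{2j}\mathbf p$. Use as controls the real and imaginary parts of $\zeta\,\partial_t^{2j}(\vartheta(t/T)e^{-i\omega t})$. This gives
$$[A^jq(\omega)]\le C_T\langle\omega\rangle^5\mathcal O(\mathbf p)\qquad(j\le2).$$

A mode $\alpha_+e^{i\mu t}+\alpha_-e^{-i\mu t}$ of $\mathbf p$, with $\mu\ge\mu_1$, contributes
$$q_\mu(\omega)=T\sum_\pm\alpha_\pm\hat\vartheta(T(\omega\mp\mu))$$
to $q$. Fix $a\in\mathbb R$. For large $T$, the rapid decay of $\hat\vartheta$ gives, uniformly in $\mu$ and $T$,
$$\int\langle\omega\rangle^{2a}|q_\mu|^2\approx T\mu^{2a}|\alpha|^2,\qquad\int\langle\omega\rangle^{2a}|\mu^2-\omega^2|^2|q_\mu|^2\lesssim T^{-1}\mu^{2a+2}|\alpha|^2 .$$
For the lower bound, integrate only over $|\omega\mp\mu|\le1/T$.

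Multiply (4.3) by $\langle\omega\rangle^{-b}$, with $b=N'+6$, and take $L^2$ norms in $\omega$. The result is
$$|\mathbf p|_{5-b}\lesssim(T^{-1}+R^{-1})|\mathbf p|_{5-b}+C_{T,R}\,\mathcal O(\mathbf p).$$
Fix $R$ and $T=T_0$ large enough, and choose $n$ with $2n\ge b-5$. We obtain the observability inequality
$$|\mathbf p|_{-2n}\le C_1\,\mathcal O(\mathbf p).\tag{4.4}$$

The set $\mathcal K$ is closed, bounded and convex in $\mathcal Z$. Hence $\Phi\mathcal K$ is convex and weakly compact in $\mathcal X_0$. If $y=(u,v)$ satisfies $\|y\|_{\mathcal X_n}\le1/C_1$, then
$$(v,\mathbf p(T_0))-(u,\dot{\mathbf p}(T_0))\le\|y\|_{\mathcal X_n}|\mathbf p|_{-2n}\le\mathcal O(\mathbf p).$$
By (2.3), the right-hand side is the supremum of the same functional over $\Phi\mathcal K$. These functionals are dense in the dual of $\mathcal X_0$, so the separation theorem gives $y\in\Phi\mathcal K$. By scaling, every $y\in\mathcal X_n$ is reached from rest at time $T_0$ with $|z|+|\dot z|\lesssim\|y\|_{\mathcal X_n}$.

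Now let $T\ge T_0$, $J=\lfloor T/T_0\rfloor$ and $y=y_1-e^{T\mathcal A}y_0$. On the $j$th interval of length $T_0$, use a translate of the control that steers $0$ to $J^{-1}e^{(jT_0-T)\mathcal A}y$. Set $z=0$ after time $JT_0$. The pieces vanish at their endpoints, so $z\in\mathcal Z$. By linearity the final state is $y_1$, and unitarity gives the stated bound. ∎

We record a consequence for the version of the functional in [2] that prescribes the final shape.

**Corollary 4.3.** *Under the hypotheses of Theorem 2.2, let $T\ge T_0$, $u_d\in\mathbf V$ and $\alpha>0$. For zero initial data,*
$$\min_{z\in\mathcal Z}\Big(\frac12\|u(T)-u_d\|^2+\frac\alpha2\int_0^T\|\dot z\|_{L^2(\Gamma)}^2\Big)\lesssim\alpha^{1/(2n+1)}\|u_d\|_{H^1}^2 .$$

*Proof.* Steer the displacement to the projection of $u_d$ onto the eigenvalues at most $\mu^2$, with zero final velocity. The cost is $\lesssim(\mu^{-2}+\alpha\mu^{4n})\|u_d\|_{H^1}^2$. Take $\mu^{4n+2}=1/\alpha$. ∎

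### 4.3 Control from a small patch

*Proof of Theorem 2.3.* Fix a disc $O'\Subset O$, and let $Q_r=\{x'\in O',\ h(x')-r<x_3<h(x')\}$. We say that $h\in C^1(\overline O)$ has property (U) if the following holds for every $r>0$ and every bounded open interval $I$. Suppose that $U=(u,\psi)\in L^2(I;H^1(Q_r))$ solves $LU=(\ddot u,0)$ weakly, with $\Sigma(\nabla U)\nu=0$ and $\psi=0$ on the top of $Q_r$. Then $\partial_t^4u=0$ on the top.

*Textured functions have (U).* For $\varphi\in C_c^\infty(I)$, apply Theorem 3.1 to $U_j=\int\varphi^{(2j)}U\,dt$ and let $\lambda\to\infty$.

*Property (U) is generic in $C^\infty(\overline O)$.* Pull $Q_r$ back to $O'\times(-r,0)$ by a vertical shear. Fix rational $r$, an interval $I$ with rational endpoints, an integer $j\ge1$, and $\varphi$ in a countable $C^4$-dense subset of $C_c^\infty(I)$. Let $\mathcal F$ be the set of $h\in C^1(\overline O)$ admitting a solution as above whose pullback has norm at most one and satisfies
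$$\Big\|\int\varphi^{(4)}u\,dt\Big\|_{L^2(O'\times\{0\})}\ge1/j .$$
Every $h$ that fails (U) belongs to one of these countably many sets.

Each $\mathcal F$ is closed in $C^1$. Indeed, along a convergent sequence the pulled-back coefficients converge uniformly, a subsequence of the solutions converges weakly, and the trace is compact.

Let $h$ be smooth and $m\ge3$ arbitrary. By Proposition 2.1, $h+ah_*\notin\mathcal F$ for $a\neq0$. Sufficiently fine mollifications of this function also lie outside $\mathcal F$, and for small $a$ they approximate $h$ in $C^m$. So $\mathcal F\cap C^\infty(\overline O)$ is nowhere dense.

*Property (U) implies density.* Suppose that a continuous functional on $\mathcal X_0$ annihilates all the states in question. It has the form of the left side of (2.3), where $\mathbf p$ is an uncontrolled solution with data in $\mathbf H\times\mathbf V'$. Let $\mathbf p_*$ be a mollification of $\mathbf p$ in time, of small radius $\eta$. It is smooth with values in every $D(A^j)$.

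Transferring the mollifier to the control in (2.3) shows that $\Psi\mathbf p_*(t)$ is constant on $S$ for $\eta<t<T-\eta$. Subtract this constant from the potential and call the resulting pair $U$. By (U), all Cauchy data of $\partial_t^4U$ vanish on the top of $Q_r$. Its extension by zero across the top therefore solves the same system.

Each component of the extension is annihilated by the scalar operator whose symbol $P(\tau,\zeta)$ is the determinant of the symbol of the system. This polynomial is homogeneous, and (3.1) shows that $P(\tau,\zeta)\ne0$ for $|\tau|<c_0|\zeta|$. So every characteristic hyperplane is the graph of a function $t(x)$ of slope at most $1/c_0$.

We use Holmgren's theorem in the form [9, Theorem 8.6.8]. If $X_1\subset X_2$ are open convex sets and every characteristic hyperplane meeting $X_2$ meets $X_1$, then a solution in $X_2$ that vanishes in $X_1$ is zero. For concentric balls $B_1\subset B_2$, this applies to
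$$X_1=\{|t-\tfrac T2|<a\}\times B_1,\qquad X_2=\{(t,x):x\in B_2,\ |t-\tfrac T2|+\operatorname{dist}(x,B_1)/c_0<a\}.$$
Start just outside $S$ and follow chains of balls along paths in $\Omega$. Since $T/2-\eta>d_\Omega/c_0$ for small $\eta$, we find that $\partial_t^4\mathbf p_*=A^2\mathbf p_*$ vanishes in $\Omega$ for $t$ near $T/2$. Hence $\mathbf p_*=0$. Letting $\eta\to0$ gives $\mathbf p=0$. ∎

## 5 Examples and obstructions

**A clamped cube.** Let $\Omega$ be a convex polyhedron clamped along one face, such as the cube used in the simulation of [2]. Let $\mathcal B$ be the half-space on the other side of that face. For every small $a\ne0$, the domain $\Omega_a$ of Section 2.2 avoids $\mathcal B$ and has a textured traction-free boundary. Theorem 2.2 applies to it for every homogeneous material with $\mathcal E\neq0$. The edges are unchanged, and the faces are as close as desired to flat ones in $C^m$.

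**Bodies of revolution.** Suppose that $\Omega$, $\Gamma_D$ and the material are invariant under all orthogonal maps fixing $e_3$. Axially poled ceramics have this symmetry. The torsional fields, which are invariant under the rotations and odd under the reflections, form an infinite-dimensional subspace that reduces $A$.

For a torsional eigenfunction $w$, the scalar $\Psi w$ is both rotation invariant and odd under reflections. Hence $\Psi w=0$, and by (2.2) no control affects this mode. So both theorems fail without a hypothesis on the shape.

**Fully clamped solids.** Let $\mathbf v\neq0$ and
$$\mathcal Eg=\mathbf v\otimes\kappa g+\kappa g\otimes\mathbf v-(\mathbf v\cdot g)\kappa .$$
Then $\operatorname{div}\mathcal E\nabla\psi=\mathbf v\operatorname{div}\kappa\nabla\psi$. If $\Gamma_D=\Gamma$, the solution of (2.1) starting from rest has $u=0$ for every control and every shape. A theorem covering all $\mathcal E\ne0$ therefore needs an unclamped part of the boundary.

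## 6 Conclusion

For a homogeneous solid with a textured traction-free boundary and a star-shaped support, the necessary condition $\mathcal E\ne0$ is sufficient for exact controllability of regular states by the electric flux. One textured or generic smooth patch suffices for approximate controllability.

The proof of Theorem 3.1 is by contradiction, so it gives no values for $n$, $T_0$ or the cost in Theorem 2.2. We do not know whether the loss of derivatives is necessary, or whether exact controllability also holds for generic $C^\infty$ shapes. Flat faces and variable material coefficients are not covered by our results.

## Appendix A. Proofs of Proposition 2.1 and Lemma 3.3

We write $\Delta=\Delta_{k,\xi}$ and $r=k^{-1+2\delta}$, with $k$ large. Note that
$$r^m=k^{1-s-1/4}\le k^{1-s-2\delta},\qquad r^{m+1}\le k^{-s-1/6}.$$
Let $\mu$ be a smooth function near $\xi$. The kernel of $\mu(D/k)\Delta$ is $O(r^{-2}(1+|y|/r)^{-j})$ for every $j$, and this operator annihilates polynomials. Hence
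$$f=\text{polynomial}+O(|\cdot-y|^b)\ \text{ on }\mathbb R^2\quad\Longrightarrow\quad\mu(D/k)\Delta f(y)=O(r^b).\tag{A.1}$$
If $\mu(\xi)=0$, the kernel bound improves by the factor $(kr)^{-1}=k^{-2\delta}$. We may also insert a smooth cutoff to frequencies of size $k$, which maps $C^b$ to $L^\infty$ with norm $O(k^{-b})$. Therefore
$$\|(\mu(D/k)-\mu(\xi))\Delta f\|_{L^\infty}\lesssim k^{-b-2\delta}\|f\|_{C^b}.\tag{A.2}$$

### A.1 Almost every amplitude (Proposition 2.1)

Write $h_*=\theta w$, where $w$ is the lacunary sum. For large dyadic $k$, only one frequency of $w$ meets the support of the symbol of $\Delta$, and $\Delta w(y)=\frac12k^{-s}e^{ik\xi\cdot y}$. The function $(\theta-\theta(y))w$ is a polynomial plus $O(|\cdot-y|^{m+1})$. By (A.1),
$$|\Delta h_*(y)|\ge\tfrac12\theta(y)k^{-s}-Ck^{-s-1/6}.$$

Let $c=\delta/(8(m+2))$. Since $O$ is Lipschitz, it contains a $k^{-c}$-dense set $Y_k$ of $\lesssim k^{2c}$ points at distance $\gtrsim k^{-c}$ from $\partial O$. On $Y_k$ we have $\theta\gtrsim k^{-\delta/8}$, so $|\Delta h_*|\ge k^{-s-\delta/4}$ for large $k$.

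For each $y\in Y_k$, the amplitudes $a$ for which $h+ah_*$ violates (2.4) at $y$ form a set of measure at most $2k^{-3\delta/4}$. The sum of these measures over $y\in Y_k$, $\xi\in\Xi$ and dyadic $k$ is finite. The Borel–Cantelli lemma gives the first assertion.

If $h\in C^{m+1}$, then $\Delta h=O(k^{-s-1/6})$ by (A.1). So (2.4) holds on $Y_k$ for every $a\ne0$ and all large $k$. ∎

### A.2 Differentiation of relations (Lemma 3.3)

We first show that the oscillating part of a boundary gradient is close to $\mathcal D(p,\xi)$. Functions on $\Gamma_h$ are regarded as functions of $x'$.

**Lemma A.1.** *Let $V\in C^s(\mathbb R^3)$ and $LV\in C^{m-1}(\overline{\Omega_h})$ have norms at most one. Let $y\in\mathbb R^2$ and $p=\nabla h(y)$. If $\mu$ is a linear form vanishing on $\mathcal D(p,\xi)$, then, uniformly in $y$,*
$$|\mu\,\Delta(\nabla V|_{\Gamma_h})(y)|\lesssim|\mu|\,k^{1-s-2\delta}.$$

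*Proof.* Assume $|\mu|=1$ and move $(y,h(y))$ to the origin. Let $Q$ be the Taylor polynomial of $V$ of degree $m$, and put $V_0=V-Q$. Then $|\nabla^jV_0|\lesssim|x|^{s-j}$ for $j\le3$, and $|LV_0|\lesssim|x|^{m-1}$ in $\Omega_h$. In the tangent half-space $H=\{x\cdot\mathbf n<0\}$ we also have
$$|LV_0|\lesssim|x|^{m-1}.\tag{A.3}$$
For $|x|\ge1$ this follows from $s-2<m-1$. A point of $H\setminus\Omega_h$ with $|x|\le1$ is within $O(|x|^2)$ of $\Gamma_h$, and there we use $|\nabla LV_0|\lesssim|x|^{s-3}$.

Let $W$ be a decaying solution with frequency $-\hat\xi$, and let $b\in\mathbb C^4$. Consider the form
$$G\mapsto W(0)\cdot\Sigma(G)\mathbf n+i\,(G\boldsymbol\tau)\cdot\Sigma(\nabla W(0))\mathbf n+b\cdot G\mathbf t.\tag{A.4}$$
It vanishes on $\mathcal D(p,\xi)$ by Green's formula in the normal variable. Since $(\Sigma(G)\mathbf n,G\boldsymbol\tau,G\mathbf t)$ are coordinates on $\mathbb C^{4\times3}$, these forms make up an eight-dimensional space. They are therefore the whole annihilator of $\mathcal D(p,\xi)$, and $\mu$ has the form (A.4).

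For $\eta\in\mathbb R^2\setminus\{0\}$, let $W_\eta$ be the decaying solution with frequency $-(\eta,0)$ and $W_\eta(0)=W(0)$. For unit $\eta$, define $\mu_\eta$ by (A.4), using $W_\eta$ and the vectors $\boldsymbol\tau,\mathbf t$ associated with $\eta$. Extend $\mu_\eta$ homogeneously of degree zero. The function
$$\Upsilon=(2\pi)^{-2}\int\chi(r(\eta-k\xi))\,W_\eta\,d\eta$$
solves $L\Upsilon=0$. Integration by parts in $\eta$ gives
$$|\Upsilon(x)|\lesssim r^{-2}(1+|x'|/r)^{-j}e^{-ck|x\cdot\mathbf n|}\quad\text{in }H,\text{ for every }j.$$
Its derivatives also decay rapidly.

Apply Green's formula to $\Upsilon$ and $V_0$ in $H$, and take the Fourier transform along $\partial H$. The transform $G$ of the gradient of $V_0$ satisfies $G\mathbf t=0$ and $G\boldsymbol\tau=i|\eta|\hat V_0$. Thus the boundary terms are exactly those in $\mu_\eta$, and (A.3) gives
$$\mu_D\,\Delta(\nabla V_0|_{\partial H})(0)=\int_H\Upsilon\cdot LV_0=O(k^{-1}r^{m-1})=O(r^m).$$

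Next,
$$\nabla V|_{\Gamma_h}-\nabla V_0|_{\partial H}=\nabla Q(x',h(x'))+\big(\nabla V_0(x',h(x'))-\nabla V_0(x',p\cdot x')\big).$$
The first term on the right is $C^m$ and grows at most like $|x'|^{m-1}$. The second is $O(|x'|^s)$ near zero and $O(|x'|^{s-1})$ at infinity. The sum is therefore a polynomial plus $O(|x'|^m)$, and (A.1) gives $\mu_D\,\Delta(\nabla V|_{\Gamma_h})(0)=O(r^m)$. Finally, (A.2) with exponent $s-1$ replaces $\mu_D$ by $\mu_\xi=\mu$, with an error $O(k^{1-s-2\delta})$. ∎

*Proof of Lemma 3.3.* Cut off the functions $V^1,\dots,V^q$ near $x_i$ and extend them to $\mathbb R^3$. They satisfy the hypotheses of Lemma A.1, with norms bounded by a fixed power $\Lambda$ of $\lambda$.

The function $R=\ell(\nabla h)Z$ is bounded by a negligible number $e$ on the disc of radius $2\lambda^{-a}$ about $x_i'$, for some $a$. Let $y$ lie in the concentric disc of radius $\lambda^{-a}$, and put $p=\nabla h(y)$. After enlarging $\Lambda$ we have $|R|\le e+\Lambda|\cdot-y|^m$ on $\mathbb R^2$. The kernel bound then gives
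$$|\Delta R(y)|\lesssim e+\Lambda r^m.\tag{A.5}$$

By Taylor's formula,
$$R=\ell(p)Z+\big((\nabla h-p)\cdot\nabla_p\ell(p)\big)Z(y)+R_1,$$
where $R_1$ is a finite sum of products of two $C^{s-1}$ functions that vanish at $y$. Near $y$, each such product is a polynomial plus $O(\Lambda|\cdot-y|^s)$. Truncating the polynomial at degree $m-1$, we see that $R_1$ is a polynomial plus $O(\Lambda|\cdot-y|^m)$ on $\mathbb R^2$.

Apply $\Delta$ to this decomposition. We use Lemma A.1 for the first term and (A.1) for the third. For the second, (A.2) gives $\Delta\nabla h=ik\xi\,\Delta h+O(k^{1-s-2\delta})$. Thus
$$\Delta R(y)=ik\,\Delta h(y)\;(\partial_\xi\ell)(p)Z(y)+O(\Lambda k^{1-s-2\delta}).$$
At a point $y$ satisfying (2.4), this identity and (A.5) imply
$$|(\partial_\xi\ell)(\nabla h(y))Z(y)|\lesssim k^se+\Lambda k^{-\delta}.$$

Such points are $k^{-c}$-dense, and $(\partial_\xi\ell)(\nabla h)Z$ has Lipschitz constant $O(\Lambda)$. If $k^{-c}\le\lambda^{-a}/2$, this function is therefore
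$$O\big(k^se+\Lambda k^{-\delta}+\Lambda k^{-c}\big)$$
on the disc of radius $\lambda^{-a}/2$. Choose a dyadic $k$ comparable to $\lambda^b$. Since $e$ is negligible and $b$ can be arbitrarily large, the function is negligible. ∎
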